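# The Lightest Perm-Pseudo-Codewords of Random Regular LDPC Codes: Exponent and Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absdet-pseudo-codewords and perm-pseudo-codewords give upper bounds on the minimum pseudo-weight of a parity-check matrix. We ask how good the best such bound is for a long code. Fix $3\le j<k$, and let $\beta=2\log(j-1)/\log((j-1)(k-1))$ be the exponent of the canonical completion bound. For a uniformly random $(j,k)$-regular matrix with $n$ columns, we show that with high probability the lightest non-zero perm-pseudo-codeword has AWGNC pseudo-weight $n^{\min\{1,2\beta\}+o(1)}$. This exponent is below one exactly when $k-1>(j-1)^3$. In contrast, with high probability some absdet-pseudo-codeword has pseudo-weight at most $n^{\beta+o(1)}$.

**Index Terms**—Absdet-pseudo-codeword, canonical completion, low-density parity-check code, near-perfect matching, perm-pseudo-codeword, pseudo-weight.

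## I. Introduction

In [1], Smarandache and Vontobel attached two pseudo-codewords to each set of $m+1$ columns of an $m\times n$ parity-check matrix. The entries of the first are absolute values of determinants, and those of the second are permanents. In the three small examples of [1], every minimal pseudo-codeword that is not a codeword is, up to scaling, a perm-pseudo-codeword. Both families were later proposed in [2], along with a Bethe variant, as tools for bounding the minimum pseudo-weight. The benchmark for such bounds is the canonical completion of Koetter and Vontobel [3], [4]. For every $(j,k)$-regular matrix with $3\le j<k$, it yields a pseudo-codeword of AWGNC pseudo-weight $O(n^\beta)$, where
$$\beta\triangleq\frac{2\log(j-1)}{\log\big((j-1)(k-1)\big)}<1 .$$

Suppose that we could search through all column sets. Would the permanents reach this benchmark? We show that for random regular matrices they do not, and we determine what they reach instead: the exponent is $\min\{1,2\beta\}$ (Theorem 14). The determinants do reach the exponent $\beta$ (Theorem 15). Informally, a canonical completion decreases by a factor $k-1$ from one level to the next. A bit can be matched to only one of its checks, and this reduces the factor to $(k-1)/(j-1)$ for permanents.

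The problem is to find out how strongly the uncovered bit of a random near-perfect matching can concentrate. The closest results that we know are polynomial bounds on ratios of matching counts in bipartite expanders [5]–[7]. They do not aim at sharp exponents, and they assume expansion of the graph being matched, whereas our column set is arbitrary. We use the sliding move of the matching chain in [8], and path switching as in [9], [10]. Theorem 15 refines a construction of Guruswami, Manohar, and Mosheiff [11].

Section II fixes notation, and Section III studies walks in sparse Tanner graphs. Section IV proves that light perm-pseudo-codewords exist, and Section V proves the matching lower bound. Section VI draws the consequences and gives examples. Section VII concludes.

## II. Notation and Basic Definitions

Fix $3\le j<k$ and put $a\triangleq j-1$ and $b\triangleq k-1$. The matrix $\mathbf H$ is an $m\times n$ zero-one matrix with column weight $j$ and row weight $k$. The nodes of its Tanner graph $\mathsf T(\mathbf H)$ are *bits* (columns) and *checks* (rows), and $\mathbf H_S$ consists of the columns indexed by $S$.

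A *pseudo-codeword* is a vector $\omega\ge 0$ such that, at each check, every adjacent entry is at most the sum of the other adjacent entries. For $\omega\ne0$, its AWGNC pseudo-weight and max-fractional weight are
$$w_{\rm A}(\omega)\triangleq\|\omega\|_1^2/\|\omega\|_2^2,\qquad w_{\rm F}(\omega)\triangleq\|\omega\|_1/\|\omega\|_\infty .$$
They satisfy
$$w_{\rm A}\le\min\{n,w_{\rm F}^2\}.\tag{1}$$

**Definition 1** ([1]). Let $S$ be a set of $m+1$ bits. The *perm-pseudo-codeword* based on $S$ has entry $\operatorname{perm}(\mathbf H_{S\setminus i})$ at $i\in S$ and is zero elsewhere. The *absdet-pseudo-codeword* has entry $|\det(\mathbf H_{S\setminus i})|$ instead. Both are computed over $\mathbb Z$. □

It is shown in [1] that both are pseudo-codewords, and that the second lies in the real kernel of $\mathbf H$ after a suitable choice of signs.

We fix $0<\varepsilon<1/10$ and take $n$ large. Asymptotic notation depends only on $j,k,\varepsilon$. "With high probability" means with probability $1-o(1)$.

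**Definition 2.** Let $\eta\triangleq 8\log(2e^2k^2)/(\varepsilon\log n)$. We call $\mathbf H$ *$\varepsilon$-sparse* if every set $U$ of at most $n^{1-\varepsilon/2}$ nodes spans at most $(1+\eta)|U|$ edges. □

**Lemma 3.** *A uniformly random $(j,k)$-regular matrix is $\varepsilon$-sparse with high probability.*

*Proof:* We may use the configuration model, which is simple with probability bounded away from zero. For $u\le n^{1-\varepsilon/2}$ and $f=\lfloor\eta u\rfloor+1$, the expected number of $u$-sets spanning at least $u+f$ edges is at most
$$\Big(\frac{2en}{u}\Big)^u\Big(\frac{ek^2u}{n}\Big)^{u+f}=(2e^2k^2)^u\Big(\frac{ek^2u}{n}\Big)^f\le n^{-\varepsilon f/4}.$$
Each $f\ge1$ arises from $O(\log n)$ values of $u$, so the sum is $o(1)$. ∎

## III. Walks in Sparse Tanner Graphs

In Sections III–V the matrix $\mathbf H$ is $\varepsilon$-sparse, and
$$t\triangleq\lceil\log_a n\rceil,\qquad \ell\triangleq\lceil\sqrt{\log n}\,\rceil .$$
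Walks in $\mathsf T(\mathbf H)$ are always non-backtracking. A *path* is a walk without repeated nodes. A cycle is *short* if it has at most $2\ell$ edges, and a bit is *remote* if its distance from every short cycle exceeds $2\ell$.

**Lemma 4.** *At most two walks with $2\ell$ edges join two given nodes. At most one short cycle lies within distance $2\ell+2$ of a given node. A remote bit exists.*

*Proof:* Since $10\ell\eta<1$, a connected subgraph with at most $10\ell$ nodes has at most one cycle. In such a graph, at most two walks of a given length join two nodes. The first two claims follow.

If there is no short cycle, every bit is remote. Otherwise, walk away from one for $2\ell+1$ or $2\ell+2$ edges, ending at a bit. A shorter route back, or another short cycle nearby, would give a second cycle. So this bit is remote. ∎

We consider random walks $X_0,C_1,X_1,\dots,C_L,X_L$ of *length* $L\le\log^4n$, with bits $X_s$ and checks $C_s$. Such a walk is *fair* if, given the prefix up to $X_s$, each value of $C_{s+1}$ has probability at most $1/a$.

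**Lemma 5.** *Suppose that, given the prefix up to $X_s$, each value of $(C_{s+1},X_{s+1})$ has probability at most $1/2$. With high probability the part of the walk from $X_\ell$ onward is a path. If $X_0$ is remote, the same holds for the whole walk.*

*Proof:* Given the prefix up to $X_{s-\ell}$, Lemma 4 shows that each value of $X_s$ has probability at most $2^{1-\ell}$, and that only one short cycle is within reach. Take a union bound over $s\ge\ell$. With probability $1-O((L+\ell)^2 2^{-\ell})$, no such $X_s$ lies on a short cycle or within distance one of the prefix up to $X_{s-\ell}$.

A repetition of a node with minimal gap encloses a cycle. The first condition excludes a short one and the second excludes a longer one. If $X_0$ is remote, the bits $X_s$ with $s<\ell$ avoid short cycles as well. ∎

The next lemma uses the standard degeneracy argument for graphs of average degree close to two.

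**Lemma 6.** *Let $|U|\le n^{1-\varepsilon/2}$. The graph induced on $U$ has a partial orientation with in-degrees at most one, such that every walk in $U$ with two traversals of unoriented edges has at least $1/(6\eta)$ edges.*

*Proof:* We use induction on the number of nodes. A node of degree at most one is removed, and its edge, if any, is oriented towards it. A component that is a cycle is oriented cyclically and removed.

In the remaining case, the edge set $E$ splits into threads whose inner nodes have degree two and whose ends have larger degree. The number of threads is
$$\tfrac12\sum_{\deg v\ge3}\deg v\le 3(|E|-|U|)\le3\eta|E|.$$
Hence some thread has at least $1/(3\eta)$ edges. Remove its inner nodes, leave a middle edge unoriented, and orient its other edges towards the middle. If a walk begins and ends with unoriented edges and uses this thread, it traverses at least half of the thread. All other such walks are covered by induction. ∎

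**Lemma 7.** *Consider a fair walk and a fixed set $B$ of at most $n^{1-2\varepsilon}$ nodes. With high probability the walk avoids $B$ from the first $X_s$ onward at which its prefix has probability at most $n^{-1+\varepsilon}$. In particular, with high probability it avoids $B$ from $C_t$ onward.*

*Proof:* Call a node *heavy* if it is visited with probability greater than $n^{-1+\varepsilon}$. Let $U$ consist of $B$, the heavy nodes, and their neighbors. Then $|U|\le n^{1-\varepsilon/2}$, and we orient $U$ by Lemma 6.

Call a walk *tame* if it never traverses $\ell$ consecutive edges against their orientation. Each bit has at most one incoming edge, so our walk is tame with probability $1-O(La^{-\lfloor\ell/2\rfloor})$.

A walk in $U$ with at most $2t$ edges uses $O(1)$ unoriented edges. Since in-degrees are at most one, a step along the orientation is never followed by a step against it. A tame walk of this kind therefore has only $O(\ell)$ steps that do not follow the orientation. Read from the end, all its other steps are forced. Thus at most $|B|(2tk)^{O(\ell)}=|B|n^{o(1)}$ such walks end in $B$.

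Suppose that our walk is tame and visits $B$ at or after the stated time. Go back from this visit until we reach a non-heavy node, reach $X_0$, or have covered $2t$ edges. This gives one of the walks just counted. Each specified piece occurs in this way with probability at most $n^{-1+\varepsilon}$. In the first case its initial node is not heavy. In the second it is a prefix of at most that probability. In the third, fairness gives the bound $(2L+1)a^{-t}$. The total is at most $n^{-\varepsilon+o(1)}$.

For the last claim, each prefix up to $X_{t-1}$ has probability at most $a/n$. ∎

## IV. Existence of Light Perm-Pseudo-Codewords

**Theorem 8.** *If $\mathbf H$ is $\varepsilon$-sparse and $n$ is large, some non-zero perm-pseudo-codeword $\omega$ has $w_{\rm F}(\omega)=O(n^\beta\log n)$.*

*Proof:* Let $o$ be a remote bit and let $r=\lfloor\log_{ab}n\rfloor$. Give bit $i$ the weight
$$\lambda_i\triangleq(a/b)^{\min\{r,\ \operatorname{dist}(o,i)/2\}} .$$
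There are $O((ab)^d)$ bits at distance $2d$ from $o$, so $\sum_i\lambda_i=O(a^{2r})=O(n^\beta)$.

Consider the matchings of $\mathsf T(\mathbf H)$ that cover all checks. They exist by Hall's theorem. Weight each by the product of $\lambda_i$ over its covered bits. Let $Z_1$ and $Z_0$ be the total weights of those that do and do not cover $o$. We claim that $Z_1=O(\log n)Z_0$.

Given a matching that covers $o$, walk from $o$ as follows. Go to the check matched to the current bit, and then to a uniformly chosen one of its $b$ other bits. Stop at an uncovered bit. A covered bit has at most $a$ possible predecessors, so the walk is at a given covered bit after $d$ steps with probability at most $(a/b)^d$. Apply Lemma 5, continuing with uniform steps after the stop. With probability at least $1/2$, the walk stops within $O(\log n)$ steps and is a path.

A given such path of length $d$ has probability $b^{-d}$. Exchanging its matched and unmatched edges uncovers $o$ and multiplies the weight by at least $(a/b)^d$. Given the new matching, the path is determined by its checks, which can be chosen in at most $ja^{d-1}$ ways. Hence
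$$\frac{Z_1}{2}\le Z_0\sum_{d\le O(\log n)}ja^{d-1}\,b^{-d}\,(b/a)^d=O(\log n)Z_0 .$$

Let $\omega^S$ be the perm-pseudo-codeword based on $S$, and put $\Omega=\sum_S\big(\prod_{i\in S}\lambda_i\big)\omega^S$. Then $\Omega_i/\lambda_i$ is the total weight of the matchings that miss $i$. So $\Omega_o=Z_0>0$ and $\|\Omega\|_1\le(Z_0+Z_1)\sum_i\lambda_i$. It follows that $\|\omega^S\|_1/\omega^S_o=O(n^\beta\log n)$ for some $S$. ∎

## V. A Lower Bound for All Perm-Pseudo-Codewords

Fix a set $S$ whose perm-pseudo-codeword $\omega$ is non-zero. A *state* is a matching of $\mathsf T(\mathbf H_S)$ that covers all checks. Its single uncovered bit is its *hole*. There are $Z\triangleq\|\omega\|_1$ states, and a uniform state has hole $i$ with probability $p(i)\triangleq\omega_i/Z$.

For a set $A$ of bits, let $p(A)=\sum_{i\in A}p(i)$. For a check $c$, let $p(c)$ be the sum of $p$ over its neighbors, and let $M(c)$ be its partner in a matching $M$.

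**Lemma 9.** *Let $J$ be a set of checks and let $I\subseteq S$ with $|I|=|J|+1$. The number $N(J,I)$ of matchings of $\mathsf T(\mathbf H_S)$ that leave exactly $J\cup I$ uncovered satisfies*
$$N(J,I)\prod_{c\in J}p(c)\le |I|!\;Z\prod_{i\in I}p(i).$$

*Proof:* For $J=\emptyset$ this is an equality. Otherwise fix $c\in J$. Take a matching $M$ counted by $N(J,I)$ and a state $M'$ whose hole $z$ is adjacent to $c$. The path of $M\triangle M'$ starting at $z$ ends at some $i\in I$, and it is trivial if $z\in I$. Swap the two matchings along it, and add the edge $cz$ to the first.

We obtain a matching counted by $N(J\setminus c,I\setminus i)$ and a state with hole $i$. The map is injective, because $z$ is recovered as the partner of $c$. Therefore
$$N(J,I)\,p(c)\le\sum_{i\in I}N(J\setminus c,I\setminus i)\,p(i),$$
and induction completes the proof. ∎

**Definition 10.** A *pair* $\xi=(M,c)$ is a state together with a check adjacent to its hole. There are $jZ$ pairs. To *slide* along $c$ is to match $c$ to the hole, so that $M(c)$ becomes the hole.

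The *hole chain* $\xi_s=(M_s,C_{s+1})$ slides along $C_{s+1}$ and then chooses $C_{s+2}$ uniformly among the $a$ other checks of the new hole. We write $X_s$ for the hole of $M_s$.

A *backward walk* of length $d$ from $(M,c_0)$ is the walk $y_0,c_1,y_1,\dots,c_d,y_d$ traced by the hole under successive slides along $c_1,\dots,c_d$, where $c_q\ne c_{q-1}$ for all $q\ge1$. There are $a^d$ backward walks of length $d$. □

Sliding is an involution. Hence the runs $\xi_0,\dots,\xi_L$ ending at $\xi$ correspond bijectively to the backward walks of length $L$ from $\xi$, through $y_q=X_{L-q}$ and $c_q=C_{L+1-q}$. In particular, the uniform distribution on pairs is stationary. If a backward walk from $(M,c_0)$ is a path, then $M(c_q)=y_q$ for $1\le q\le d$.

For a matching $M$, let $D_M$ be the directed graph on the checks with arcs from each covered check $c$ to the $a$ other checks of $M(c)$. Put $t_0\triangleq\lfloor(1-5\varepsilon)t\rfloor$. For a set $W$ of checks, let $R_M(W)$ consist of the checks reachable in at most $t_0$ steps of $D_M$ from a check that shares a bit with a member of $W$. Then
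$$|R_M(W)|=O(|W|\,n^{1-5\varepsilon}).\tag{2}$$

**Definition 11.** Let $0<\rho\le1$. Consider a backward walk from $\xi$ of length $3t\le d\le\log^4n$, and let $M^-$ be the state after its first $2t$ slides. The walk is *$\rho$-good* if the following hold.

- (G1) It is a path, and $p(y_q)\le n^{-1+2\varepsilon}$ for all $q$.
- (G2) $\rho<p(y_t)\le2\rho$.
- (G3) A uniform backward walk of length $3t$ from $\xi$ visits each of $c_t,\dots,c_{3t}$ with probability at most $n^{-1+3\varepsilon}$.
- (G4) The $t$-step random walk on $D_{M^-}$ from $c_{2t}$ visits each of $c_1,\dots,c_t$ with probability at most $n^{-1+3\varepsilon}$.
- (G5) None of $c_1,\dots,c_t$ lies in $R_{M^-}(\{c_q:q>2t\})$.

A *bundle* is a probability distribution on $\rho$-good walks from $\xi$ with a common length $d$ and a common last bit. It has *flux* $V$ if every walk has probability at most $a^{-d}/V$. It has *load* $\sigma$ if every check occurs among $c_t,\dots,c_{3t}$ with probability at most $\sigma$.

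The pair $\xi$ is *$\rho$-exceptional* if it has a bundle with flux $V_\rho\triangleq n^{-2+14\varepsilon}/\rho$ and load $n^{-1+3\varepsilon}\log^4n$. □

An exceptional pair drives the hole unusually strongly towards a bit where $p$ is small. The next lemma is the main step. It shows that many exceptional pairs would produce more matchings with clustered holes than Lemma 9 allows.

**Lemma 12.** *The fraction of pairs that are $\rho$-exceptional is at most $n^{-2+o(1)}$.*

*Proof:* Let $\xi=(M,c_0)$ be exceptional, and take a bundle as in Definition 11.

*Step 1: removing bottlenecks.* Suppose that some $c_q$ with $3t<q\le d-\ell$ takes a particular value with probability greater than $\log^{-9}n$. Condition on this value and truncate the walks to length $q$. The result is again a bundle.

By Lemma 4, each truncated walk had at most $2a^{d-q-\ell}$ continuations to the common last bit. So the flux is multiplied by $a^\ell/(2\log^9n)\ge2^{\ell/2}$, while the load is multiplied by at most $\log^9n$. The flux starts above $n^{-2}$ and cannot exceed one. Hence this operation can be repeated only $O(\ell)$ times.

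We end with a bundle of flux $V_\rho$ and load $n^{-1+4\varepsilon}$. Let $d$ now be its length, and put $d'=d-\ell\ge2t$. For $t\le q\le d'$, no value of $c_q$ has probability greater than $\log^{-9}n$.

*Step 2: many separated segments.* Call $(c_t,\dots,c_{d'})$ the *segment* of a walk in the bundle. By (G3), a segment has at most $a^tn^{-1+3\varepsilon}$ possible initial parts. It has at most $a^\ell$ final parts. Its probability is therefore at most
$$n^{-1+3\varepsilon}a^{t-d'}/V_\rho .$$

Let $K=\lceil3/\varepsilon\rceil$. Call a $K$-tuple of segments *separated* if its members are disjoint and the checks $c_t,\dots,c_{2t}$ of each member avoid $R_M$ of every other member. Two independent segments intersect with probability at most $d^2\log^{-9}n=o(1)$. By (2) and the load bound, they violate the second condition with probability $O(dn^{-\varepsilon})$. So there are at least
$$\tfrac12\big(V_\rho\, n^{1-3\varepsilon}a^{d'-t}\big)^K\tag{3}$$
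separated tuples.

Given such a tuple, modify $M$ along each segment: leave $c_t$ uncovered, and match $c_q$ to $y_{q-1}$ for $t<q\le d'$. Call the result $M^*$. Its uncovered nodes are the $K$ checks $c_t$, the $K$ bits $y_{d'}$, and the hole of $M$.

The $K$ bits lie within distance $2\ell$ of one common bit, so they can be listed in $n^{1+o(1)}$ ways. The checks can be listed in at most $n^K$ ways. We have $p(y_{d'})\le n^{-1+2\varepsilon}$ by (G1), and $p(c_t)>\rho$ by (G2). Apply Lemma 9 and sum over the hole of $M$. Over all exceptional $\xi$, the number of possibilities for $M^*$ together with these lists is at most
$$n^{1+o(1)}Z\,(n^{2\varepsilon}/\rho)^K.\tag{4}$$

*Step 3: recovering the segments.* Each reversed segment is a directed walk in $D_{M^*}$. Fix one segment and a good walk from which it came. We claim that $D_{M^*}$ has only $O(tn^{3\varepsilon})$ directed walks with $t_0$ steps from $c_{t+t_0}$ to $c_t$.

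Let $W$ consist of $c_{2t+1},\dots,c_{d'}$ and the other $K-1$ segments. Outside $W\cup\{c_t,\dots,c_{2t}\}$, checks have the same partners in $M^*$ and $M$. Outside $W\cup\{c_1,\dots,c_t\}$, they have the same partners in $M^*$ and $M^-$.

Suppose that one of the directed walks in question meets $W$, and consider its last visit to $W$.

- If this visit is to another segment, the first subsequent check in $\{c_t,\dots,c_{2t}\}$ lies in $R_M$ of that segment. This contradicts separation.
- Otherwise, the first subsequent check in $\{c_1,\dots,c_t\}$ contradicts (G5).

So the walk avoids $W$, and it follows $D_{M^-}$ until it first meets $\{c_1,\dots,c_t\}$.

The random walk on $D_{M^-}$ from $c_{2t}$ is at $c_{t+t_0}$ after $t-t_0$ steps with probability at least $a^{t_0-t}$. By (G4), the random walk from $c_{t+t_0}$ thus meets $\{c_1,\dots,c_t\}$ within $t_0$ steps with probability at most $ta^{t-t_0}n^{-1+3\varepsilon}$. All out-degrees of $D_{M^*}$ are at most $a$, so multiplying by $a^{t_0}$ proves the claim.

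Now suppose that $d'$, $M^*$, and the lists are given. Each segment can be traced from $y_{d'}$ to $c_{t+t_0}$ in at most $ja^{d'-t-t_0}$ ways. Whenever these choices extend to a valid tuple, the claim bounds the number of completions. Hence each segment has at most $a^{d'-t}n^{-1+8\varepsilon+o(1)}$ possibilities. The segments determine $M$, and $c_0$ has $j$ possible values.

Compare this count with (3) and (4), and sum over the at most $\log^4n$ values of $d'$. The number of exceptional pairs is at most
$$n^{1+o(1)}Z\left(\frac{n^{-2+13\varepsilon}}{\rho V_\rho}\right)^K=n^{1-K\varepsilon+o(1)}Z\le n^{-2+o(1)}Z .\qquad ∎$$

**Theorem 13.** *Let $\mathbf H$ be $\varepsilon$-sparse and let $n$ be large. Every perm-pseudo-codeword $\omega$ and every set $A$ of bits satisfy*
$$\sum_{i\in A}\omega_i\le n^{15\varepsilon}\Big(\frac{|A|}{n}\Big)^{\beta}\,\|\omega\|_1 .\tag{5}$$

*Proof:* We may assume that $\omega\neq0$ and $p(A)\ge1/n$, since otherwise (5) is trivial. Let $P$ be the law of the stationary hole chain conditioned on $X_0\in A$. Its density with respect to the stationary law is at most $n$, and its trace $X_0,C_1,X_1,\dots$ is a fair walk.

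Let $\tau$ be the first $s\ge\ell$ at which the prefix up to $X_s$ has probability at most $n^{-1+\varepsilon}$, and call this prefix $\pi$. Then $\tau\le t$. For each value of $\tau$ there are at most $n^{1+o(1)}$ possible $\pi$. Indeed, either $\tau=\ell$, or the preceding prefix has probability greater than $1/n$.

*Step 1: choosing the final time.* Write $\operatorname{Ent}$ for entropy under $P$. We have $\operatorname{Ent}(\pi)=O(\log n)$ and $\log(jZ/n)\le\operatorname{Ent}(\xi_s)\le\log(jZ)$. So $\operatorname{Ent}(\xi_s\mid\pi)$ stays in an interval of length $O(\log n)$.

For $s\ge t$, the run from $\xi_s$ to $\xi_{s+3t}$ is described by $\xi_s$ and $3t$ uniform choices that are independent of $(\xi_s,\pi)$. It is also described by $\xi_{s+3t}$ and a backward walk $\gamma$ of length $3t$. Therefore
$$3t\log a-\operatorname{Ent}(\gamma\mid\xi_{s+3t},\pi)=\operatorname{Ent}(\xi_{s+3t}\mid\pi)-\operatorname{Ent}(\xi_s\mid\pi).$$
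The right-hand sides telescope over $\lceil\log^2n\rceil$ consecutive windows. So there is a deterministic $L$, with $4t\le L\le\log^4n$, such that the left-hand side is $O(1/\log n)$ for the window ending at $L$.

Put $\xi=\xi_L$. By Pinsker's inequality, the law of $(\xi,\pi,\gamma)$ is within $o(1)$ in total variation of the law $P'$ in which $\gamma$ is resampled uniformly given $(\xi,\pi)$.

*Step 2: typical runs.* Let $\rho$ range over the $O(\log n)$ powers of two in $[n^{-3}/2,1]$. Let $\Xi_\rho$ be the set of pairs from which a uniform backward walk satisfies (G2) with probability at least $\log^{-2}n$. By stationarity, $\Xi_\rho$ contains at most a fraction $2n\rho\log^2n$ of all pairs.

For a prefix $\pi'=(X_0,\dots,X_s)$ with $s\ge\ell$, let $Q_\rho(\pi')$ be the fraction of all pairs $(M,c)$ that belong to $\Xi_\rho$ and satisfy
$$M(C_{u+1})=X_u\qquad(\ell\le u<s).\tag{6}$$
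We claim that, with high probability, there is a $\rho$ for which the following hold.

- (a) The backward walk from $\xi$ to $X_\tau$ is $\rho$-good.
- (b) The pair $\xi$ belongs to $\Xi_\rho$ and satisfies (6) for $\pi$.
- (c) $P(\gamma\mid\xi,\pi)\le2a^{-3t}$.
- (d) $Q_\rho(\pi)\le a^{\ell-\tau}n\rho\log^4n$.

The density bound gives $P(p(y_t)\le n^{-3})\le1/n$, so we can define $\rho$ by (G2). Lemma 5 shows that the trace from $X_\ell$ onward is a path, which gives (6). Together with Lemma 7, applied to $B=\{i:p(i)>n^{-1+2\varepsilon}\}$, it also gives (G1).

For (G4) and (G5), condition on the run up to $\xi_{L-2t}$. This fixes $M^-$ and all $c_q$ with $q\ge2t$. It therefore fixes the set of checks forbidden by these two conditions, which by (2) has fewer than $n^{1-2\varepsilon}$ elements. The continuation from $y_{2t-1}$ is fair and has $c_t$ as its $t$-th check, so Lemma 7 applies.

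Under $P'$, condition (G3) follows from Lemma 7, applied to the checks visited with probability greater than $n^{-1+3\varepsilon}$. Also under $P'$, the probability that (G2) holds for some $\rho$ with $\xi\notin\Xi_\rho$ is $O(1/\log n)$. Step 1 transfers both statements to $P$, and it gives (c) as well.

Finally, a bit is matched to at most one check, and the trace is fair. So $a^{s-\ell}Q_\rho(X_0,\dots,X_s)$ is a supermartingale for $s\ge\ell$. Optional stopping, Markov's inequality, and a union bound over $\rho$ give (d).

*Step 3: counting.* There are $O(\log^2n)$ values of $(\rho,\tau)$. Fix $\rho$ and $r$ so that the event $E$ that $\tau=r$ and (a)–(d) hold has probability $\Omega(\log^{-2}n)$.

Let $\mathcal G$ be the set of $(\xi,\pi)$ such that $P(E\mid\xi,\pi)\ge\log^{-3}n$ and $\xi$ is not $\rho$-exceptional. By Lemma 12 and the density bound, $P(\mathcal G)\ge\log^{-3}n$.

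For $(\xi,\pi)\in\mathcal G$, write the number of runs with prefix $\pi$ and final pair $\xi$ as $a^{L-r}V(\xi,\pi)$. These runs are equally likely, and each is determined by its backward walk of length $L-r$. Conditioning on $E$ therefore gives a bundle with flux $V(\xi,\pi)/\log^3n$. By (c) and (G3), its load is at most $2n^{-1+3\varepsilon}\log^3n$. Since $\xi$ is not exceptional, $V(\xi,\pi)\le V_\rho\log^3n$.

Every run starting in $A$ has probability $1/(jZa^Lp(A))$. Using (b), we obtain
$$p(A)\,P(\mathcal G)=\frac{a^{-r}}{jZ}\sum_{(\xi,\pi)\in\mathcal G}V(\xi,\pi)\le a^{-r}V_\rho\log^3n\sum_\pi Q_\rho(\pi),\tag{7}$$
where $\pi$ ranges over the prefixes occurring in $\mathcal G$.

We bound the last sum in two ways. For a fixed $M$, condition (6) determines each check after $X_\ell$ from the preceding bit. So at most $|A|(jk)^\ell b^r$ prefixes satisfy (6), and the sum is at most $n^{1+o(1)}\rho\,|A|b^r$. On the other hand, by (d) and the count of prefixes, the sum is at most $n^{2+o(1)}\rho\,a^{-r}$. Inserting both bounds into (7) gives
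$$p(A)\le n^{14\varepsilon+o(1)}\min\Big\{\frac{|A|}{n}\Big(\frac ba\Big)^r,\ a^{-2r}\Big\}.$$
Now use $\min\{x,y\}\le x^\beta y^{1-\beta}$. The definition of $\beta$ gives $(b/a)^\beta=a^{2(1-\beta)}$, so $r$ cancels and (5) follows. ∎

## VI. Consequences and Examples

**Theorem 14.** *Fix $3\le j<k$, and let $\mathbf H$ be a uniformly random $(j,k)$-regular matrix. With high probability, the minima over its non-zero perm-pseudo-codewords satisfy*
$$\min w_{\rm F}=n^{\beta+o(1)},\qquad \min w_{\rm A}=n^{\min\{1,2\beta\}+o(1)} .$$
*The second exponent is below one if and only if $k-1>(j-1)^3$.*

*Proof:* By Lemma 3, we may assume that $\mathbf H$ is $\varepsilon$-sparse for an arbitrarily small fixed $\varepsilon$. The upper bounds follow from Theorem 8 and (1).

By (5), the $s$-th largest entry of $p=\omega/\|\omega\|_1$ is at most $n^{15\varepsilon-\beta}s^{\beta-1}$. Hence $w_{\rm F}\ge n^{\beta-15\varepsilon}$, and
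$$\frac1{w_{\rm A}}=\|p\|_2^2\le n^{30\varepsilon-2\beta}\sum_{s=1}^ns^{2\beta-2}\le n^{31\varepsilon-\min\{1,2\beta\}} .$$
Finally, $2\beta<1$ is equivalent to $a^4<ab$. ∎

For determinants we use a theorem of Brito, Dumitriu, and Harris [12, Theorem 4]. With high probability, a uniformly random $(j,k)$-regular $\mathbf H$ has real rank $m$, and all its singular values except the largest lie in
$$\big[\sqrt b-\sqrt a-o(1),\ \sqrt b+\sqrt a+o(1)\big].\tag{8}$$
The idea of projecting a signed tree vector onto the real kernel comes from [11]. There it is applied to randomly signed matrices, with an unspecified constant in the exponent. Counting walks lets us continue beyond the depth at which the neighborhood is a tree.

**Theorem 15.** *In the setting of Theorem 14, with high probability some non-zero absdet-pseudo-codeword has $w_{\rm F}\le n^{\beta/2+o(1)}$, and hence $w_{\rm A}\le n^{\beta+o(1)}$.*

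*Proof:* Let $o$ be a remote bit and let $r=\lfloor\log_{ab}n\rfloor$. Let the vector $z_s$ count the walks with $s$ edges from $o$ according to their last node. Then $\mathbf Hz_0=z_1$, and for $d\ge1$,
$$\mathbf Hz_{2d}=z_{2d+1}+bz_{2d-1},\qquad \mathbf H^{\mathsf T}z_{2d+1}=z_{2d+2}+az_{2d}.$$
Therefore $z_{2d+3}=(\mathbf H\mathbf H^{\mathsf T}-a-b)z_{2d+1}-ab\,z_{2d-1}$.

By (8), on the complement of the all-one vector the characteristic roots of this recursion have modulus $\sqrt{ab}+o(1)$. The component of $z_{2d+1}$ along the all-one vector has norm $j(ab)^d/\sqrt m$. Thus
$$\|z_{2d+1}\|_2\le O(d+1)\big(\sqrt{ab}+o(1)\big)^d\qquad(d\le r).\tag{9}$$

Put $\nu=\sum_{d=0}^r(-b)^{-d}z_{2d}$. Then $\|\nu\|_1=O(a^r)$ and $\mathbf H\nu=(-b)^{-r}z_{2r+1}$. The $o$-th entry of $z_{2d}$ vanishes for $1\le d\le\ell$, and it is at most $j\|z_{2d-1}\|_2$ for larger $d$. So (9) gives $\nu_o=1+o(1)$.

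Let $\nu'$ be the orthogonal projection of $\nu$ onto $\ker\mathbf H$. By (8) and (9),
$$\|\nu-\nu'\|_2\le(a/b)^{r/2}n^{o(1)}=o(1),\qquad \|\nu-\nu'\|_1\le a^rn^{o(1)} .$$
Hence $\|\nu'\|_1/|\nu'_o|\le n^{\beta/2+o(1)}$.

Every kernel vector is a sum, without cancellation, of kernel vectors of minimal support. One such vector $x$ therefore obeys the same bound. Extend $\operatorname{supp}(x)\setminus o$ to a column basis, and add $o$ to obtain $S$. The kernel of $\mathbf H_S$ is one-dimensional, so the absdet-pseudo-codeword based on $S$ is a positive multiple of $|x|$. ∎

**Example 16.** For column weight three, the threshold lies between row weights nine and ten.

| $(j,k)$ | $(3,4)$ | $(3,6)$ | $(3,9)$ | $(3,10)$ | $(3,30)$ |
|---|---|---|---|---|---|
| absdet exponent of $\min w_{\rm A}$ (upper bound) | 0.774 | 0.602 | 0.5 | 0.480 | 0.341 |
| perm exponent of $\min w_{\rm A}$ (exact) | 1 | 1 | 1 | 0.959 | 0.683 |

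The first column has the degrees of the length-20 experiment in [1]. □

**Remark 17.** Inequality (5) also holds for codewords of an $\varepsilon$-sparse matrix. A codeword of weight $d>0$ and its adjacent checks span $jd$ edges on at most $d+jd/2$ nodes, which forces $d\ge n^{1-\varepsilon}$. Since (5) is linear, the lower bounds of Theorem 14 hold on the whole cone generated by codewords and perm-pseudo-codewords.

In contrast to the small examples of [1], these vectors therefore do not generate the fundamental cone of a long random regular matrix with $3\le j<k$. With high probability, every non-zero vector in the cone that they generate is heavier than the lightest pseudo-codeword by a power of $n$. □

## VII. Conclusions

For random regular LDPC codes with $3\le j<k$, we have determined the exponent of the best pseudo-weight bound that perm-pseudo-codewords can give. It is twice the canonical completion exponent, capped at one. Absdet-pseudo-codewords give a polynomially better bound.

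Our estimates leave factors $n^{o(1)}$ undetermined. In particular, we have not shown that the pseudo-weight of every non-zero perm-pseudo-codeword is linear in $n$ when $k-1<(j-1)^3$. It would also be interesting to find the corresponding threshold for irregular and protograph ensembles.

## References

[1] R. Smarandache and P. O. Vontobel, "Absdet-pseudo-codewords and perm-pseudo-codewords: definitions and properties," in *Proc. IEEE Int. Symp. Inf. Theory*, Seoul, 2009; arXiv:0904.2022.

[2] R. Smarandache, "Pseudocodewords from Bethe permanents," arXiv:1112.4625.

[3] R. Koetter and P. O. Vontobel, "Graph covers and iterative decoding of finite-length codes," in *Proc. 3rd Int. Symp. Turbo Codes and Related Topics*, Brest, 2003.

[4] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078.

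[5] M. Jerrum and U. Vazirani, "A mildly exponential approximation algorithm for the permanent," *Algorithmica*, vol. 16, pp. 392–401, 1996.

[6] D. Gamarnik and D. Katz, "A deterministic approximation algorithm for computing a permanent of a 0,1 matrix," arXiv:math/0702039.

[7] M. Abért, P. Csikvári, P. E. Frenkel, and G. Kun, "Matchings in Benjamini–Schramm convergent graph sequences," arXiv:1405.3271.

[8] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, pp. 1149–1178, 1989.

[9] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Commun. Math. Phys.*, vol. 25, pp. 190–232, 1972.

[10] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, pp. 671–697, 2004.

[11] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

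[12] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," arXiv:1804.07808 (2019 version).
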